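# A Short Proof of the Log-linear Convergence of the Scale-invariant $(\mu/\mu_w,\lambda)$-ES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jebalia and Auger proved that the scale-invariant $(\mu/\mu_w,\lambda)$-ES converges or diverges log-linearly on spherical functions, at a finite rate given by an expectation. We give a short and complete proof for all dimensions, population sizes, weights and step-sizes. The law of the selected offspring is never computed. The recombined step always equals one of finitely many Gaussian vectors, so a union bound on one coordinate gives the integrability that the law of large numbers requires. Two further elementary inequalities give the properties of the rate and the optimality of the scale-invariant rule. They also show that, for $\mu\le\lambda/2$, small step-sizes give a negative rate in every fixed dimension.

**Key-words:** Evolution Strategies, Log-linear Convergence, Weighted Recombination, Small-ball Probability

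## 1 Introduction

An Evolution Strategy (ES) minimizes a function on $\mathbb R^d$ by sampling Gaussian perturbations of a current point and ranking them. The $(\mu/\mu_w,\lambda)$-ES draws $\lambda$ samples and moves to a weighted mean of the best $\mu$. This is the selection scheme of CMA-ES [2]. Its basic test problems are the spherical functions
$$f(x)=g(\|x\|),\qquad g \text{ strictly increasing}.\tag{1}$$
The step-size rule is called scale-invariant if it is proportional to the distance to the optimum. The main theorem of Jebalia and Auger [1, Theorem 2] states that, under this rule, the iterates satisfy $\frac1n\ln\|\mathbf X_n\|\to V$ almost surely, where $V$ is an explicit finite expectation.

Log-linear behavior was first established for strategies without recombination [3, 4, 5]. After [1], scale-invariant strategies were studied with mirrored sampling [6] and with a line search [7]. Practical step-size rules require Markov chain methods [8, 9], and the resulting theorems concern different algorithms. For the scale-invariant rule, the established plan is to show by isotropy that the logarithmic one-step gains are independent and identically distributed (i.i.d.), and then to apply the law of large numbers. We keep this plan and claim no credit for it.

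The analytic difficulty is integrability. The logarithm is singular at the optimum, and a mean of selected points can be much closer to the optimum than any of those points. In [1] this is handled with the joint density of the $\mu$ ranked vectors, a formula also used in [8], followed by spherical coordinates and Wallis integrals. Dimension one needs a separate argument.

We replace all of this with a union bound and the fact that a one-dimensional Gaussian density is bounded. Both ingredients have antecedents. Counting the possible outcomes of selection is familiar from lower bounds for comparison-based algorithms [10], and our count $K$ appears in [1] as a bound on a factor of the density. Integrability of the logarithm near zero is used directly for $d=1$ in [1], and for the $(1+1)$-ES in [11, Lemma 3].

Section 2 defines the algorithm. Section 3 states the companion results on the rate and on the optimal rule, and Section 4 states the main theorem. Propositions and theorems are numbered as in [1]. Section 5 compares the two proofs. All proofs are in the appendix. **The entire proof of the main theorem consists of parts A.1 and A.4.**

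**Preliminary Notations.** We fix integers $d\ge1$ and $1\le\mu\le\lambda$, and positive weights $w^1,\dots,w^\mu$ with sum $1$. We set
$$K=\frac{\lambda!}{(\lambda-\mu)!},\qquad \rho=\Big(\sum_{i=1}^\mu (w^i)^2\Big)^{1/2},\qquad \mathrm e_1=(1,0,\dots,0),$$
and $\ln^\pm z=\max(\pm\ln z,0)$. The tuple $\mathbf N=(\mathbf N^1,\dots,\mathbf N^\lambda)$ consists of independent $\mathcal N(0,I_d)$ vectors. We write $R=\max_j\|\mathbf N^j\|$, so that $E[R^2]\le\lambda d$.

We use three textbook facts [12]. The third is not needed for the main theorem.

- **(F1)** If $U$ is $\mathcal G$-measurable, $W$ is independent of $\mathcal G$ and $h$ is Borel, then the conditional law of $h(U,W)$ given $\mathcal G$ is the law of $h(u,W)$, taken at $u=U$.
- **(F2)** The averages of an i.i.d. integrable sequence converge almost surely to its mean.
- **(F3)** If a uniformly integrable sequence converges almost surely, then its expectations converge to the expectation of the limit.

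## 2 Mathematical Formulation of the Algorithm

Given $x\in\mathbb R^d$ and $s\ge0$, rank the offspring $x+s\mathbf N^j$ by increasing value of $f$, breaking ties by index. By (1), this is the ranking by norm. Let $\mathbf N^{i:\lambda}(x,s)$ be the vector $\mathbf N^j$ whose offspring has rank $i$. One iteration is the Borel map
$$F(x,s,\mathbf N)=x+s\sum_{i=1}^\mu w^i\,\mathbf N^{i:\lambda}(x,s).\tag{2}$$

Let $\mathbf X_0$ be almost surely nonzero. This includes the absolutely continuous initial laws of [1]. Let $\mathbf N_0,\mathbf N_1,\dots$ be independent copies of $\mathbf N$, independent of $\mathbf X_0$. The algorithm is
$$\mathbf X_{n+1}=F(\mathbf X_n,\sigma_n,\mathbf N_n).\tag{3}$$

A *step-size rule* is a sequence of random variables $\sigma_n\ge0$ such that $\sigma_n>0$ whenever $\mathbf X_n\neq0$, and such that $(\mathbf X_n,\sigma_n)$ is independent of $\mathbf N_n$. The *scale-invariant rule* with parameter $\sigma>0$ is
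$$\sigma_n=\sigma\|\mathbf X_n\|.\tag{4}$$
It meets the independence condition because $\mathbf X_n$ is then a function of $\mathbf X_0,\mathbf N_0,\dots,\mathbf N_{n-1}$.

For any rule, we write $Z_n=\|\mathbf X_{n+1}\|/\|\mathbf X_n\|$. Lemma 2 shows that these ratios are almost surely well defined and positive.

## 3 The Convergence Rate and the Optimal Step-size Rule

The rate is defined by a single iteration started at $\mathrm e_1$.

**Definition 1.** *For $\sigma\ge0$, let*
$$Z(\sigma)=\Big\|\mathrm e_1+\sigma\sum_{i=1}^\mu w^i\,\mathbf N^{i:\lambda}(\mathrm e_1,\sigma)\Big\|,\qquad V(\sigma)=E[\ln Z(\sigma)].$$
*Let $\xi_{(1)}\le\dots\le\xi_{(\lambda)}$ be the first coordinates of $\mathbf N^1,\dots,\mathbf N^\lambda$ in increasing order, and let $\gamma=-\sum_{i=1}^\mu w^iE[\xi_{(i)}]$.*

The constant $\gamma$ is the classical progress coefficient of the large-dimension theory [13, 14].

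**Proposition 1.** *In every dimension $d\ge1$:*

*(i) $V$ is finite and continuous on $[0,\infty)$, and $V\ge-(1+\ln K)/d$.*

*(ii) $V(\sigma)\to+\infty$ as $\sigma\to+\infty$.*

*(iii) $V(\sigma)\le-\gamma\sigma+\lambda d\sigma^2/2$. If $\mu\le\lambda/2$, then $\gamma>0$, so $V(\sigma)<0$ for $0<\sigma<2\gamma/(\lambda d)$.*

*(iv) $V$ attains its minimum $V_{\min}$. If $\mu\le\lambda/2$, then $V_{\min}=V(\sigma_{opt})<0$ for some $\sigma_{opt}>0$.*

*(v) Let $\lambda\ge2$, and fix weights for each $\mu\le\lambda/2$. Then some pair $(\sigma_{opt},\mu_{opt})$ minimizes $V$ over $\sigma\ge0$ and $\mu\le\lambda/2$, and the minimum is negative.*

Proof: see A.2.

**Summary of the proof.** Bounds on $P(Z(\sigma)\le t)$ give (i) and (ii). Convexity of the squared norm gives (iii). Compactness then gives (iv) and (v).

No step-size rule improves on $V_{\min}$ in expectation.

**Theorem 1.** *For every step-size rule and every $n\ge1$, the following expectation exists in $(-\infty,+\infty]$ and satisfies*
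$$\frac1nE\Big[\ln\frac{\|\mathbf X_n\|}{\|\mathbf X_0\|}\Big]\ge V_{\min}.$$
*If $\sigma_{opt}>0$ minimizes $V$, then equality holds for the rule $\sigma_n=\sigma_{opt}\|\mathbf X_n\|$.*

Proof: see A.3.

**Summary of the proof.** The conditional mean of $\ln Z_k$ is a value of $V$, so it is at least $V_{\min}$.

## 4 Log-Linear Behavior under the Scale-invariant Rule

Under (4), every iteration is a rotated and rescaled copy of the one in Definition 1.

**Proposition 2.** *Under the rule (4), the ratios $Z_0,Z_1,\dots$ are i.i.d. with the law of $Z(\sigma)$.*

Proof: see A.4.

**Theorem 2 (Main theorem).** *Let $d\ge1$, $1\le\mu\le\lambda$ and $\sigma>0$. Then $V(\sigma)$ is finite, and on every spherical function the scale-invariant $(\mu/\mu_w,\lambda)$-ES satisfies*
$$\lim_{n\to\infty}\frac1n\ln\|\mathbf X_n\|=V(\sigma)\qquad\text{almost surely}.$$

Proof: see A.4.

**Summary of the proof.** Selection has $K$ possible outcomes, and a union bound over them gives $P(Z(\sigma)\le t)\le Kt/(\rho\sigma)$. Hence $\ln Z(\sigma)$ is integrable, and the law of large numbers applies to the variables $\ln Z_k$.

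Together with Proposition 1(iii), the theorem gives an explicit interval of step-sizes for which the algorithm converges log-linearly, in every dimension, when $\mu\le\lambda/2$.

## 5 Comparison with the Original Proof

The first three rows of the table concern the main theorem. The last two concern only the companion results.

| Step | In [1] | Here |
|---|---|---|
| Effect of selection | Joint density of the ranked vectors | Union bound |
| Integrability of $\ln Z(\sigma)$ | Minimization over $\sigma$, spherical coordinates, Wallis integrals; $d=1$ separately | Bounded density of one coordinate, for all $d$ |
| I.i.d. ratios | Change of variables in the density; induction on characteristic functions | Standard rotation of the samples before ranking, then (F1) |
| Bound uniform in $\sigma$ | Wallis integrals; linear in $K$ | One algebraic identity; logarithmic in $K$ |
| Negativity of $V$ | Limit of $dV(\sigma^*/d)$ as $d\to\infty$ | Convexity at fixed $d$ |

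The last row also closes a gap. Proposition 1(iii) of [1] is stated for each $d\ge2$, but its proof obtains a contradiction by letting $d\to\infty$. Since $V$ depends on $d$, that argument covers only sufficiently large dimensions. Our proof confirms the statement for all $d\ge1$.

## 6 Conclusion

The log-linear behavior of the scale-invariant $(\mu/\mu_w,\lambda)$-ES follows from two properties of selection: it has finitely many outcomes, and it is unchanged by orthogonal maps and dilations. The distribution of the selected offspring is not needed, either for the main theorem or for its companions. We have not addressed the numerical study of the optimal $\mu$ in [1].

## Appendix

### A.1 Preliminary Results

**Lemma 1.** *For $\sigma>0$, the variable $Z(\sigma)$ is almost surely positive and $\ln Z(\sigma)$ is integrable.*

*Proof.* For each of the $K$ lists $\pi=(\pi_1,\dots,\pi_\mu)$ of distinct indices in $\{1,\dots,\lambda\}$, put
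$$\mathbf Y_\pi=\mathrm e_1+\sigma\sum_{i=1}^\mu w^i\mathbf N^{\pi_i}.$$
For fixed $\pi$, this vector has law $\mathcal N(\mathrm e_1,\rho^2\sigma^2I_d)$. Whatever the ranking, $Z(\sigma)$ is one of the numbers $\|\mathbf Y_\pi\|$. Hence, for $t\ge0$,
$$P(Z(\sigma)\le t)\le\sum_\pi P(\|\mathbf Y_\pi\|\le t).\tag{5}$$

If $\|\mathbf Y_\pi\|\le t$, then the first coordinate of $\mathbf Y_\pi$ lies in $[-t,t]$. The density of this coordinate is at most $1/(2\rho\sigma)$. So $P(Z(\sigma)\le t)\le ct$ with $c=K/(\rho\sigma)$. In particular $Z(\sigma)>0$ almost surely, and
$$E[\ln^-(cZ(\sigma))]=\int_0^\infty P(cZ(\sigma)<e^{-u})\,du\le\int_0^\infty e^{-u}\,du=1.\tag{6}$$
Thus $\ln^-Z(\sigma)$ is integrable. So is $\ln^+Z(\sigma)$, since the triangle inequality gives
$$\ln^+Z(\sigma)\le|Z(\sigma)-1|\le\sigma R.\tag{7}$$
□

**Lemma 2.** *For every step-size rule and every $n$, we have $\mathbf X_n\ne0$ almost surely. Let $\mathcal G$ be a $\sigma$-algebra independent of $\mathbf N_n$ for which $(\mathbf X_n,\sigma_n)$ is measurable. Then the conditional law of $Z_n$ given $\mathcal G$ is the law of $Z(s)$, taken at $s=\sigma_n/\|\mathbf X_n\|$.*

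*Proof.* Fix $x\ne0$, $s>0$ and an orthogonal matrix $Q$ with $Qx=\|x\|\mathrm e_1$. The linear map $y\mapsto Qy/\|x\|$ sends each offspring $x+s\|x\|\mathbf N^j$ to $\mathrm e_1+sQ\mathbf N^j$, and it preserves their ranking by norm. Therefore
$$\frac{\|F(x,s\|x\|,\mathbf N)\|}{\|x\|}=\big\|F\big(\mathrm e_1,s,(Q\mathbf N^1,\dots,Q\mathbf N^\lambda)\big)\big\|.$$
The right side has the law of $Z(s)$, because $(Q\mathbf N^1,\dots,Q\mathbf N^\lambda)$ has the law of $\mathbf N$.

Suppose that $\mathbf X_n\ne0$ almost surely, as is true for $n=0$. Then (F1) gives the stated conditional law, in particular when $\mathcal G$ is generated by $(\mathbf X_n,\sigma_n)$. By Lemma 1 this law has no atom at $0$, so $\mathbf X_{n+1}\ne0$ almost surely. Induction completes the proof. □

### A.2 Proof of Proposition 1

We need a bound that is uniform in $\sigma$. The algebraic identity behind it is the classical one from the theory of Möbius maps of the unit ball.

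**Lemma 3.** *For $\sigma\ge0$ and $0<t<1$, we have $P(Z(\sigma)\le t)\le Kt^d$. Consequently $E[\ln^-Z(\sigma)]\le(1+\ln K)/d$.*

*Proof.* Since $Z(0)=1$, we may assume $\sigma>0$. The density $p$ of $\mathcal N(0,\rho^2\sigma^2I_d)$ is a decreasing function of the norm. For $\|y\|\le1$,
$$\|ty-\mathrm e_1\|^2-\|y-t\mathrm e_1\|^2=(1-t^2)(1-\|y\|^2)\ge0.$$
It follows that
$$P(\|\mathbf Y_\pi\|\le t)=t^d\int_{\|y\|\le1}p(ty-\mathrm e_1)\,dy\le t^d\int_{\|y\|\le1}p(y-t\mathrm e_1)\,dy\le t^d.$$
Now (5) gives the first claim. The second follows from
$$E[\ln^-Z(\sigma)]\le\int_0^\infty\min(1,Ke^{-du})\,du=\frac{1+\ln K}{d}.$$
□

**Proof of (i).** Lemma 1 and $V(0)=0$ give finiteness. Lemma 3 gives the lower bound.

For continuity, let $s_k\to\sigma$ in $[0,\infty)$. If $\sigma>0$, the norms $\|\mathrm e_1+\sigma\mathbf N^j\|$ are independent and have no atoms, so they are almost surely distinct. The ranking at $s_k$ then agrees with the ranking at $\sigma$ for all large $k$, and hence $Z(s_k)\to Z(\sigma)$. If $\sigma=0$, the same convergence follows from (7). In both cases $\ln Z(s_k)\to\ln Z(\sigma)$ almost surely.

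By (7), the positive parts of the $\ln Z(s_k)$ are dominated by $R\sup_ks_k$. By Lemma 3, their negative parts have a common exponential tail bound. The sequence is therefore uniformly integrable, and (F3) gives $V(s_k)\to V(\sigma)$. □

**Proof of (ii).** By (6), $V(\sigma)\ge-\ln c-1=\ln(\rho\sigma/K)-1$. □

**Proof of (iii).** Let $\xi^j$ be the first coordinate of $\mathbf N^j$. For every $j$,
$$\|\mathrm e_1+\sigma\mathbf N^j\|^2\le1+2\sigma\xi^j+\sigma^2R^2.$$
A termwise inequality between two lists remains true after each list is sorted. So the $i$-th smallest left side is at most $1+2\sigma\xi_{(i)}+\sigma^2R^2$. By convexity of the squared norm,
$$Z(\sigma)^2\le\sum_{i=1}^\mu w^i\|\mathrm e_1+\sigma\mathbf N^{i:\lambda}(\mathrm e_1,\sigma)\|^2\le1+2\sigma\sum_{i=1}^\mu w^i\xi_{(i)}+\sigma^2R^2.$$
Apply $\ln z\le(z^2-1)/2$ and take expectations to get $V(\sigma)\le-\gamma\sigma+\lambda d\sigma^2/2$.

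By symmetry, $\xi_{(i)}$ has the law of $-\xi_{(\lambda+1-i)}$. If $i\le\lambda/2$, then $\xi_{(i)}<\xi_{(\lambda+1-i)}$ almost surely, so
$$2E[\xi_{(i)}]=E[\xi_{(i)}-\xi_{(\lambda+1-i)}]<0.$$
Hence $\gamma>0$ when $\mu\le\lambda/2$. □

**Proof of (iv) and (v).** By (i) and (ii), $V$ attains its minimum on $[0,\infty)$. If $\mu\le\lambda/2$, this minimum is negative by (iii), so it is not attained at $0$. For (v), take the least of the finitely many minima indexed by $\mu\le\lambda/2$. □

### A.3 Proof of Theorem 1

Apply Lemma 2 at time $k$, with $\mathcal G$ generated by $(\mathbf X_k,\sigma_k)$. Lemma 3 then gives $E[\ln^-Z_k]\le(1+\ln K)/d$. So $E[\ln Z_k]$ exists in $(-\infty,+\infty]$, and
$$E[\ln Z_k]=E\big[V(\sigma_k/\|\mathbf X_k\|)\big]\ge V_{\min},$$
with equality if $\sigma_k=\sigma_{opt}\|\mathbf X_k\|$. Sum over $0\le k<n$ and divide by $n$. □

### A.4 Proofs of Proposition 2 and Theorem 2

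**Proof of Proposition 2.** Under (4), the $\sigma$-algebra $\mathcal G$ generated by $\mathbf X_0,\mathbf N_0,\dots,\mathbf N_{n-1}$ satisfies the hypotheses of Lemma 2. The conditional law of $Z_n$ given $\mathcal G$ is therefore the law of $Z(\sigma)$, which is not random. So $Z_n$ has this law and is independent of $\mathcal G$. In particular, it is independent of $(Z_0,\dots,Z_{n-1})$. □

**Proof of Theorem 2.** By Proposition 2 and Lemma 1, the variables $\ln Z_k$ are i.i.d. and integrable, with mean $V(\sigma)$. By (F2), almost surely,
$$\frac1n\ln\|\mathbf X_n\|=\frac1n\ln\|\mathbf X_0\|+\frac1n\sum_{k=0}^{n-1}\ln Z_k\;\longrightarrow\;V(\sigma).$$
□
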